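# Which Breakpoints Cost Regret? Heavy-Tailed Piecewise-Stationary Bandits with Unbounded Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed piecewise-stationary bandits, introduced by Genalti, Bhatt, Gatti and Metelli, bound only the *centered* moments of order $1+\epsilon$ of the rewards. All arms may therefore jump together by an arbitrary amount while the best arm stays the same. We ask which breakpoints a learner has to pay for. Only two things matter: switches of the best arm, and epochs lasting exactly one round, which we call *flashes*. Consider $K$ arms, $T$ rounds, $\epsilon\le1$, moment bound $v$, gaps at most $\Delta$, at most $S-1\ge1$ switches and at most $N$ flashes. Up to logarithmic factors and the trivial cap $\Delta T$, the minimax regret is
$$\big(KS+\sqrt{KSN}\big)^{\frac{\epsilon}{1+\epsilon}}(vT)^{\frac1{1+\epsilon}}+\Delta\big(\sqrt{KST}+N\big).$$
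Neither the total number of breakpoints nor their size appears. Flashes are expensive because they hide outliers. As a result, finite variance no longer yields the light-tailed rate, for which three moments are necessary and sufficient. Our algorithm does not know $S$, $N$ or $\Delta$. It rests on a new statistic that discards jumps without discarding outliers.

## 1 Introduction

In a multi-armed bandit (MAB), a learner repeatedly picks one of $K$ arms and sees only the reward of that arm. The classical theory takes rewards to be light-tailed and stationary. Financial data are neither, and Genalti et al. [1] introduced *heavy-tailed piecewise-stationary* (HTPS) MABs to drop both assumptions. Their rewards have centered moments of order $1+\epsilon$ bounded by $v$, and the reward laws change at $\Upsilon$ unknown breakpoints. They give a lower bound of order $(K\Upsilon)^{\epsilon/(1+\epsilon)}(vT)^{1/(1+\epsilon)}$, and nearly match it when epochs are long and changes are large enough to detect.

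Because the moments are centered, nothing in this model bounds the means. A breakpoint may move every arm by a huge amount and leave their ranking intact. In the cryptocurrency application of [1], this is a market-wide move. It is irrelevant to the decision, yet a detect-and-restart algorithm pays for it in full. The algorithms of [3, 4, 5] pay only for switches of the best arm, but they need bounded rewards, and their guarantees scale with the range of the rewards over the whole horizon.

In this work, we ask whether such breakpoints must be paid for. Comparing consecutive rewards removes a common level, but a large difference may be either a jump or an outlier. Jumps have to be discarded. Outliers have to be kept, because under heavy tails they can carry the entire gap between two arms. We show that this conflict can be resolved if every epoch lasts at least two rounds, and we determine its price otherwise. The paper proceeds as follows.

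- In Section 2, we define the problem and give a lower bound in which one-round epochs enter with half the usual exponent. Deterministic policies pay the full exponent.
- In Section 3, we state two tools on influence functions and testing.
- In Section 4, we introduce `Guarded-test` and the algorithm `Guarded-Replay`, which matches the lower bound up to logarithmic factors. We then derive the three-moment threshold.

Appendix A discusses related work and Appendix B contains the proofs. Throughout, $c,C>0$ are absolute constants whose values may change from line to line.

## 2 Problem Formulation

In this section, we recall the HTPS model, classify its breakpoints, and state the lower bounds.

### 2.1 Bandit Settings

Let $K,T\ge2$. In round $t\in[T]$, the learner plays $I_t\in[K]$ and observes $X_t=X_{I_t,t}$. The rewards $X_{i,t}\sim\nu_{i,t}$ are independent, and their laws are fixed in advance. We write $\mu_{i,t}$ for the means, $\mu^*_t=\max_i\mu_{i,t}$, and $\Delta_{i,t}=\mu_t^*-\mu_{i,t}$.

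**Heavy tails.** As in [1, 2], every law belongs to the set $\mathcal H_{(v,\epsilon)}$ defined by
$$\mathbb E|X-\mathbb EX|^{1+\epsilon}\le v .$$
We allow $\epsilon\in(0,2]$, since moments beyond the second will matter. We abbreviate
$$p=1+\epsilon,\qquad \sigma=v^{1/p}>0,\qquad \theta=\frac{\epsilon}{1+\epsilon}.$$

**Piecewise stationarity.** The *epochs* are the maximal intervals on which $(\nu_{i,t})_{i\in[K]}$ is constant. They are separated by $\Upsilon$ *breakpoints*.

**Definition 2.1 (Flashes and Phases).** A *flash* is an epoch consisting of one round. The class $\mathcal B(S,N,\Delta)$ contains the HTPS MABs such that:

1. $[T]$ splits into at most $S$ intervals, called *phases*, each having an arm that is optimal throughout;
2. there are at most $N$ flashes;
3. $\Delta_{i,t}\le\Delta$ for all $i,t$.

The class places no bound on the means. Within a phase, the means, gaps and noise laws may all change, and $\Upsilon$ may be of order $T$ even when $N=0$.

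### 2.2 Learning Goal

A policy $\pi$ chooses $I_t$ from past actions and rewards, possibly at random. Breakpoints are not announced.

**Definition 2.2 (Expected Cumulative Regret).** The regret of $\pi$ is $\mathbb E[R^\pi(T)]=\mathbb E\sum_{t\le T}\Delta_{I_t,t}$.

The regret never exceeds $\Delta T$. Our bounds are stated in terms of
$$\Phi=\underbrace{\big(KS+\sqrt{KSN}\big)^{\theta}(vT)^{1/p}}_{\text{(A) learning from outliers}}+\underbrace{\Delta\sqrt{KST}}_{\text{(B) tracking switches}}+\underbrace{\Delta N}_{\text{(C) uninformative rounds}} .$$

### 2.3 Lower Bound

**Theorem 2.3 (Regret Lower Bound).** Let $KS\le T$ and $0\le N\le T$. Suppose that $S\ge2$ or $\Delta\le\sigma$. Then every policy satisfies
$$\sup_{\mathcal B(S,N,\Delta)}\mathbb E[R^\pi(T)]\ge c\min\{\Delta T,\Phi\}.$$
If $S=1$ and $\Delta>\sigma$, the same holds with term (B) removed.

The new term is $\sqrt{KSN}$ in (A). To see where it comes from, take $S=1$ and let the best arm owe its advantage to outliers occurring at rate $\rho$. Ordinarily, about $1/\rho$ pulls reveal it. Now let all arms flash to the same height at rate $\alpha\approx N/T$. The learner must tell rate $\alpha+\rho$ from rate $\alpha$, which takes about $(\alpha+\rho)/\rho^2$ pulls. In these instances the gaps are constant, and every breakpoint translates all arms equally.

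Thus $N$ enters (A) with exponent $\theta/2$. Attaining this exponent requires randomization.

**Proposition 2.4 (Deterministic Policies).** For $1\le N\le T$, every deterministic policy has regret at least $c\min\{\Delta T,N^{\theta}(vT)^{1/p}\}$ on some instance of $\mathcal B(1,N,\Delta)$.

## 3 Technical Preliminaries

In this section, we adapt two standard tools.

### 3.1 Influence Functions Far from the Mean

Following Catoni [6], we pass observations through an influence function. For an integer $k\ge1$, set
$$s=2^{-k},\quad B=\sigma/s,\quad \phi(y)=\tanh(y/B),\quad \kappa=s\,\mathbf 1\{p>2\},\quad \phi_\pm=\phi\pm\kappa\phi^2 .$$
For $\epsilon\le1$, the three functions coincide. After a jump, $\phi$ may be centered arbitrarily far from the mean, so we need a bias bound that is uniform in the center.

**Lemma 3.1 (Uniform Bias).** If $X$ has mean $\mu$ and its law is in $\mathcal H_{(v,\epsilon)}$, then for every $y\in\mathbb R$,
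$$|\mathbb E\phi(X-y)-\phi(\mu-y)|\le3s^p+\kappa\,\mathbb E\,\phi(X-y)^2 .$$

### 3.2 Tests with Overlapping Observations

Our test has the betting form of [7], but each factor uses four consecutive rounds. Given a filtration $(\mathcal F_t)$, write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-2}]$.

**Lemma 3.2 (Concentration).** Fix $\lambda,\Lambda>0$ and a finite set of indices $t$. Let $W_t$ be $\mathcal F_{t+2}$-measurable with $|\lambda W_t|\le1/2$. With probability at least $1-8e^{-\Lambda}$,
$$-2\lambda^2\sum_t\mathbb E_tW_t^2-4\Lambda\ \le\ \sum_t\big[\log(1+\lambda W_t)-\lambda\mathbb E_tW_t\big]\ \le\ 4\Lambda .$$

## 4 Regret Minimization under Unbounded Jumps

In this section, we build a test that compares two arms across unknown jumps, and then use it in an elimination algorithm.

**When $\epsilon>1$, the upper bounds assume $\Delta\ge\sigma$.** For $\epsilon\le1$, the range studied in [1], there is no such restriction. We write $L=\log\big(KT\log(e+\Delta/\sigma)\big)$, and $\widetilde{\mathcal O}$ hides powers of $L$.

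### 4.1 `Guarded-test`

Let $\mathcal F_t$ be generated by the learner's initial randomness and the first $t$ actions and rewards, with $\mathcal F_t=\mathcal F_0$ for $t<0$. We consider learners that draw $I_t$, with fresh randomness, from
$$x_t=\tfrac12\mathrm{Unif}(\mathcal M_t)+\tfrac12\mathrm{Unif}(\mathcal A_t),\tag{1}$$
where the sets $\emptyset\ne\mathcal M_t\subseteq\mathcal A_t\subseteq[K]$ are $\mathcal F_{t-4}$-measurable. Arms in $\mathcal A_t$ are called *active*. Because of the lag, the actions and reward vectors of rounds $t-1,\dots,t+2$ are independent given $\mathcal F_{t-2}$.

To decide whether to use the difference $X_{t+1}-X_t$, we consult the two *guards* $X_{t-1}$ and $X_{t+2}$. Let
$$\chi_t(y)=\mathbf 1\{|y-X_{t+2}|\le|y-X_{t-1}|\}.$$
For $i\in\mathcal A_t\cap\mathcal A_{t+1}$ and a function $f$, the *guarded difference* is
$$G_{i,t}[f]=\frac{\mathbf 1\{I_{t+1}=i\}}{x_{i,t+1}}\chi_t(X_t)f(X_{t+1}-X_t)+\frac{\mathbf 1\{I_t=i\}}{x_{i,t}}\big(1-\chi_t(X_{t+1})\big)f(X_t-X_{t+1}).$$
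It has three useful properties.

- The decision to score a reward never looks at that reward. Outliers are therefore not censored.
- Suppose a large jump separates $t$ from $t+1$, and neither round is a flash. Each middle reward then lies near its own guard, and both terms vanish.
- If $X_t$ and $X_{t+1}$ have the same law, the two acceptance probabilities sum to exactly one, whatever the guards are. Even a two-round epoch is therefore informative.

**Definition 4.1 (`Guarded-test`).** Let $J=[u,w]$ be an interval of rounds, and let $J^\circ=[u+1,w-2]$. Let arms $a\ne b$ be active throughout $J$, and put $W_t=G_{b,t}[\phi_-]-G_{a,t}[\phi_+]$. We say that $b$ *beats* $a$ on $J$ if
$$\sum_{t\in J^\circ}\log(1+\lambda W_t)>12\lambda s^p|J|+4\Lambda_k,\qquad\Lambda_k=\log(16k^2K^2T^4),$$
for some $k\ge1$ and some $\lambda=2^{-l}/(16K)$ with integer $0\le l\le\log_2T$.

The left side is at most $\sum_t|X_{t+1}-X_t|/(2B)$, so only finitely many $k$ need checking.

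Let $N_J$ be the number of flashes in $J$, let $\Delta_a(J)=\sum_{t\in J}\Delta_{a,t}$, and let $\beta=\min\{\theta,1/2\}$. The resolution of the test is
$$r(J)=\sigma|J|^{1/p}(KN_J)^{\theta/2}+\sigma|J|^{1-\beta}K^\beta+\Delta\sqrt{K|J|}+\Delta N_J .$$

**Proposition 4.2 (Guarantees of `Guarded-test`).** Under (1), with probability at least $1-1/T$, the following hold for all intervals $J$ and all arms $a\ne b$ active throughout $J$.

**(i)** If $a$ is optimal throughout $J$, then $b$ does not beat $a$ on $J$.

**(ii)** If $\mathcal M_t$ is non-increasing on $J$ and $b$ does not beat $a$ on $J$, then
$$\Delta_a(J)\le40\Delta_b(J)+CL\,r(J).$$

### 4.2 `Guarded-Replay`

Let $\mathcal C_t(u)$ be the set of arms not beaten on any interval contained in $[u,t-4]$. This set shrinks as $t$ grows, and it grows with $u$. A *dyadic interval* is a set $\{(j-1)2^h+1,\dots,j2^h\}\subseteq[T]$. For dyadic $D$ with $\min D\ge\tau$, put
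$$\eta_\tau(D)=\sqrt{\frac{|D|}{\max D-\tau+1}} .$$

> **Algorithm 1: `Guarded-Replay`**
>
> **Input:** $K,T,v,\epsilon$.
>
> Draw independent $U_D\sim\mathrm{Unif}[0,1]$ for all dyadic $D$, and set $\tau\leftarrow1$.
>
> For $t=1,\dots,T$:
>
> 1. If $\mathcal C_t(\tau)=\emptyset$, start a new *episode* by setting $\tau\leftarrow t$.
> 2. Call $D$ a *replay* if $\min D\ge\tau$ and $U_D\le\eta_\tau(D)$. Let $u_t$ be the latest start of a replay containing $t$, or $\tau$ if there is none.
> 3. Set $\mathcal M_t=\mathcal C_t(\tau)$ and $\mathcal A_t=\mathcal C_t(u_t)$. Play according to (1).

**Remark 4.3 (Connection to Earlier Algorithms).** A replay temporarily restores eliminated arms. Randomized multi-scale exploration of this kind goes back to [8, 9]. We take the replay structure and the analysis through a last surviving arm from Suk and Kpotufe [3], and the restart rule from [3, 4]. The new ingredient is the test.

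### 4.3 Theoretical Guarantees of `Guarded-Replay`

**Theorem 4.4 (Regret Upper Bound).** For all $S,N,\Delta$ and every instance in $\mathcal B(S,N,\Delta)$, `Guarded-Replay` satisfies
$$\mathbb E[R(T)]\le CL^3\log(K)\,\Phi .$$

Together with Theorem 2.3, this gives the minimax regret up to the factor $L^3\log K$.

**Epoch lengths.** Taking $N=0$, and then $S=N=\Upsilon+1$, gives two special cases.

**Corollary 4.5.** If every epoch has at least two rounds, then, however many and however large the jumps are,
$$\mathbb E[R(T)]\le\widetilde{\mathcal O}\big((KS)^\theta(vT)^{1/p}+\Delta\sqrt{KST}\big).$$
For arbitrary epochs, the same bound holds with $\Upsilon+1$ in place of $S$.

The guarantee in [1] requires epochs long enough for forced exploration to detect each change. It also deteriorates with the smallest change of any arm. Corollary 4.5 has neither restriction.

**How many moments are needed.** In stationary MABs, finite variance suffices for the sub-Gaussian rate [2]. Flashes move this threshold.

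**Corollary 4.6 (Three-Moment Threshold).** Let $\Delta=\sigma=1$, $KS\le T$ and $N\le T$.

**(i)** For $\epsilon=2$, the minimax regret is $\widetilde\Theta(\sqrt{KST}+N)$. This rate cannot be improved even if the noise is bounded by $1$.

**(ii)** For every $\epsilon<2$, it is polynomially larger for some parameters. With $K=2$, $S=1$ and $N=\lceil\sqrt T\rceil$, it is $\widetilde\Theta\big(T^{(4+\epsilon)/(4+4\epsilon)}\big)$.

**Knowing the breakpoints.** A learner told the flash rounds can play arbitrarily in them and run Algorithm 1 on the other rounds. This removes $N$ from term (A). Not knowing the breakpoints can therefore cost a polynomial factor. For the parameters of Corollary 4.6(ii), the rates are as follows, up to logarithms.

| Noise | Learner | Minimax regret |
|---|---|---|
| three moments | randomized | $T^{1/2}$ |
| finite variance | told the breakpoints | $T^{1/2}$ |
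| finite variance | randomized | $T^{5/8}$ |
| finite variance | deterministic | at least $T^{3/4}$ |

## 5 Conclusions

In HTPS MABs with unbounded jumps, a learner pays for switches of the best arm and for one-round epochs. Up to logarithmic factors, all other breakpoints are free. Besides these factors, two corners remain open: whether term (B) is needed when $S=1$ and $\Delta\gg\sigma$, and the exact rate when $\epsilon>1$ and $\Delta\ll\sigma$. The algorithm uses $v$ and $\epsilon$, and we have not evaluated it numerically.

## A Additional Related Works

### A.1 Non-Stationary MABs

For rewards in $[0,1]$, regret $\widetilde{\mathcal O}(\sqrt{KST})$ with unknown $S$ is obtained in [3, 4], and against oblivious adversaries in [5]. When there are no flashes, Corollary 4.5 replaces the range of the rewards by the gap and noise scales, and allows infinite variance. Besides [1], heavy-tailed non-stationary MABs are studied under risk criteria in [16] and under a variation budget in [17].

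### A.2 Shifts Common to All Arms

The closest model is that of [10], which studies best-arm identification with Gaussian noise and constant gaps. There, breakpoints are announced, and epochs are assumed to last at least two rounds. Unannounced shifts are treated in [11], also for identification, with bounded means and sub-Gaussian noise. The need for randomization is noted there as well. Semiparametric bandits [12] remove a bounded common term by randomizing the actions.

In adversarial MABs, regret cannot scale with the within-round range of the losses [13] without extra assumptions such as side information [14]. The common random level in our lower bounds follows [13]. Using the last observation as a baseline appears in path-length bounds [15], which depend on the sizes of the changes.

## B Proofs

### B.1 Lower Bounds

We use the classical argument of [18].

**Lemma B.1.** Run any policy for $n$ rounds. Suppose a uniformly random *good* arm yields i.i.d. observations from $Q_1$, and the other arms yield i.i.d. observations from $Q_0$. If $\mathrm{KL}(Q_0\|Q_1)\le K/(8n)$, the good arm is missed at least $n/4$ times in expectation.

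*Proof.* Let $T_i$ count the pulls of arm $i$. Let $\mathbb E^i$ refer to good arm $i$, and $\mathbb E^0$ to all arms following $Q_0$. The chain rule and Pinsker's inequality give
$$\mathbb E^iT_i\le\mathbb E^0T_i+n\sqrt{\mathbb E^0T_i\cdot\mathrm{KL}(Q_0\|Q_1)/2}.$$
By Jensen's inequality, the average over $i$ is at most $n/K+n/4\le3n/4$. ∎

**Proof of Theorem 2.3.** It suffices to treat the three terms separately.

**Step 1 (Term (A)).** Split $[T]$ into $S$ blocks of length $n=\lfloor T/S\rfloor\ge K$, adding leftover rounds to the last block. We count regret only in the first $n$ rounds of each block. Set
$$\alpha=\frac N{24T},\qquad\rho=\max\Big\{\frac K{16n},\sqrt{\frac{\alpha K}{16n}}\Big\}\le\frac1{16},\qquad H=\min\Big\{\Big(\frac v{2\rho}\Big)^{1/p},\frac\Delta\rho\Big\}.$$
Draw an independent uniform good arm for each block. Also draw i.i.d. integers $Z_t\ge0$ with $\mathbb P(Z_t=j)=(1-\alpha)\alpha^j$. These draws define an instance in which the good arm pays $H(Z_t+\mathrm{Ber}(\rho))$ and the others pay $HZ_t$. Its centered moments are at most $2\rho H^p\le v$, and its gap is $d=\rho H\le\Delta$.

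Blocks have at least two rounds, so every flash is a round with $Z_t>0$ or a neighbor of one. The expected number of flashes is thus at most $3\alpha T=N/8$. Hence the instance lies in $\mathcal B(S,N,\Delta)$ with probability at least $7/8$.

After averaging over $Z_t$, the observations divided by $H$ have laws $Q_0=\mathrm{Law}(Z_t)$ and $Q_1=\mathrm{Law}(Z_t+\mathrm{Ber}(\rho))$. The ratio $dQ_0/dQ_1$ is constant on the positive integers. Their divergence therefore equals that between Bernoulli laws with parameters $\alpha$ and $\alpha'=\alpha+\rho(1-\alpha)$. Bounding it by the $\chi^2$ divergence,
$$\mathrm{KL}(Q_0\|Q_1)\le\frac{(\alpha'-\alpha)^2}{\alpha'(1-\alpha')}\le\frac{2\rho^2}{\alpha+\rho}\le\frac K{8n}.$$

Apply Lemma B.1 in each block, conditionally on the past. The counted regret has mean at least $Snd/4$ and never exceeds $Snd$. So some instance in the class has regret at least $Snd/8\ge Td/16$. The claim follows from
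$$d=\min\{2^{-1/p}\sigma\rho^\theta,\Delta\},\qquad\rho\ge\frac{KS+\sqrt{KSN}}{40T}.$$

**Step 2 (Term (C)).** Let $N\ge1$. Draw i.i.d. levels $\ell_1,\dots,\ell_N\sim\mathcal N(0,4N\Delta^2)$, and set $\ell_t=\ell_N$ for $t>N$. A uniform good arm pays $\ell_t+\Delta$, and the others pay $\ell_t$. Every such instance is noiseless and has at most $N$ flashes. Averaged over the levels, the observations have divergence $1/(8N)$. Lemma B.1 with $n=N$ gives regret at least $\Delta N/4$.

**Step 3 (Term (B) when $\Delta\le\sigma$).** Use the blocks of Step 1 and let $\gamma=\sqrt{K/n}/8$. The good arm pays $\Delta\,\mathrm{Ber}(1/2+\gamma)$, and the others pay $\Delta\,\mathrm{Ber}(1/2)$. The divergence is at most $\gamma^2/(1/4-\gamma^2)\le K/(8n)$. Lemma B.1 gives regret at least $Sn\Delta\gamma/4\ge c\Delta\sqrt{KST}$.

**Step 4 (Term (B) when $S\ge2$).** We use a noiseless construction in the style of [19]. Take $S'=\lfloor S/2\rfloor$ blocks of at least $n=\lfloor T/S'\rfloor$ rounds. Each block starts with $w=\lfloor n/m\rfloor\ge\sqrt{n/K}/4$ consecutive windows of length $m=\lceil\sqrt{Kn}\rceil\ge2$.

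We fix the blocks in order. Tentatively, let arm 1 pay $0$ in the current block and let the others pay $-\Delta/2$.

- If the other arms receive at least $w(K-1)/2$ pulls in expectation, keep the block. Its regret is at least $\Delta\sqrt{Kn}/32$.
- Otherwise, there are an arm $i\ne1$ and a window in which $i$ is unplayed with probability at least $1/2$. Let $i$ pay $\Delta/2$ from the start of that window to the end of the block. The probability is unchanged, so the regret is at least $\Delta m/4$.

Each block has at most two phases and no flash. The total regret is at least $c\Delta\sqrt{KST}$. ∎

**Proof of Proposition 2.4.** Let $\rho=N/(12T)$, define $H$ from $\rho$ as in Step 1, and put $d=\rho H/2$. Consider the stationary instance in which arm 1 pays $d$ and the others pay $H\,\mathrm{Ber}(\rho)$. If $\mathbb ET_1\ge T/4$, the regret is at least $dT/4$.

Otherwise, $\mathbb P(T_1\le T/2)\ge1/2$. Let $F$ be the set of rounds in which the learner plays an arm other than 1 and receives $H$. Markov's inequality gives $\mathbb P(3|F|>N)\le1/4$. Fix a run with $T_1\le T/2$ and $3|F|\le N$.

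Now let arm 1 pay $d+H\mathbf 1\{t\in F\}$, and let the others pay $H\mathbf 1\{t\in F\}$. This noiseless instance lies in $\mathcal B(1,N,\Delta)$. By induction on $t$, the policy repeats the fixed run, so its regret is at least $dT/2$. In both cases we conclude from $dT\ge c\min\{\Delta T,N^\theta(vT)^{1/p}\}$. ∎

### B.2 Technical Preliminaries

**Proof of Lemma 3.1.** Put $\psi=\tanh$, $x=(\mu-y)/B$ and $u=(X-\mu)/B$. Then $\mathbb Eu=0$ and $\mathbb E|u|^p\le s^p$. It suffices to bound the mean of
$$\mathrm{Rem}=|\psi(x+u)-\psi(x)-\psi'(x)u|.$$
We have $0\le\psi'\le1$, $|\psi''|\le2|\psi|\le2$ and $|\psi'''|\le2$. Hence $\mathrm{Rem}\le\min\{|u|,u^2\}$. For $p\le2$, this is at most $|u|^p$, which proves the claim.

Let $2<p\le3$. Taylor's formula for $|u|\le1$, and $\mathrm{Rem}\le|u|$ otherwise, give $\mathrm{Rem}\le|\psi(x)|u^2+|u|^p$. Moreover,
$$\mathbb Eu^2\le s^2,\qquad|\psi(x)|\le\mathbb E|\psi(x+u)|+s,\qquad s^2|\psi|\le s\psi^2+s^3/4.$$
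Therefore $\mathbb E\,\mathrm{Rem}\le s\,\mathbb E\psi(x+u)^2+\frac54s^3+s^p$, and $s^3\le s^p$. ∎

**Proof of Lemma 3.2.** For $|y|\le1/2$, we have $(1+y)^{-1}\le1-y+2y^2$. Consequently,
$$\mathbb E_t(1+\lambda W_t)\le e^{\lambda\mathbb E_tW_t},\qquad\mathbb E_t(1+\lambda W_t)^{-1}\le e^{-\lambda\mathbb E_tW_t+2\lambda^2\mathbb E_tW_t^2}.$$
Restrict $t$ to one residue class modulo 4, so that earlier factors are $\mathcal F_{t-2}$-measurable. Each of the two products, with factors divided by these bounds, has mean at most one. It exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. Take a union bound over the eight products and sum their logarithms over the four classes. ∎

### B.3 Proof of Proposition 4.2

Fix $k$. For every arm $i$, define
$$\Gamma_{i,t}[f]=\mathbb E_t\big[\chi_t(X_t)f(X_{i,t+1}-X_t)+(1-\chi_t(X_{t+1}))f(X_{i,t}-X_{t+1})\big],$$
$$m_{i,t}=\mathbb E_t\big[\chi_t(X_t)\phi(\mu_{i,t+1}-X_t)+(1-\chi_t(X_{t+1}))\phi(\mu_{i,t}-X_{t+1})\big].$$
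Define $m_t^*$ like $m_{i,t}$, using $\mu_t^*$ and $\mu_{t+1}^*$. Let $V_t=\max_i\Gamma_{i,t}[\phi^2]\le2$.

**Step 1 (Moments of the score).** By conditional independence, $\mathbb E_tG_{i,t}[f]=\Gamma_{i,t}[f]$ for $i\in\mathcal A_t\cap\mathcal A_{t+1}$. In each term of $\Gamma_{i,t}$, condition on the other three rounds. This fixes the factor involving $\chi_t$, so Lemma 3.1 gives
$$|\Gamma_{i,t}[\phi]-m_{i,t}|\le6s^p+\kappa\Gamma_{i,t}[\phi^2].$$
It follows that
$$m_{b,t}-m_{a,t}-12s^p-4\kappa V_t\le\mathbb E_tW_t\le m_{b,t}-m_{a,t}+12s^p.\tag{2}$$
At most two of the four terms of $W_t$ are nonzero. Active arms have probability at least $1/(2K)$, and $|\phi_\pm|\le2|\phi|$. Thus
$$|W_t|\le8K,\qquad\mathbb E_tW_t^2\le32KV_t.\tag{3}$$

**Step 2 (Only flashes inflate the variance).** Let $\omega=(\Delta/B)^2+s^{\min\{p,2\}}$. We claim that
$$V_t\le48\omega\quad\text{if neither }t\text{ nor }t+1\text{ is a flash}.\tag{4}$$
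The function $|\phi|$ is subadditive and increasing in $|y|$, and $|\phi(y)|\le\min\{1,|y|/B\}$. Two rewards $Y,Y'$ from one epoch differ by two noise terms and a difference of means of size at most $\Delta$. Hence $\mathbb E_t\phi(Y-Y')^2\le6\omega$ whenever their rounds lie in $[t-1,t+2]$. This proves (4) if $t$ and $t+1$ share an epoch.

Otherwise, $t-1$ and $t$ share an epoch, and so do $t+1$ and $t+2$. If $\chi_t(X_t)=1$, then
$$|X_{i,t+1}-X_t|\le|X_{i,t+1}-X_{t+2}|+|X_{t+2}-X_t|\le|X_{i,t+1}-X_{t+2}|+|X_t-X_{t-1}|.$$
Similarly, if $\chi_t(X_{t+1})=0$, then
$$|X_{i,t}-X_{t+1}|\le|X_{i,t}-X_{t-1}|+|X_{t+1}-X_{t+2}|.$$
None of the differences in these final bounds crosses the breakpoint. Each term of $\Gamma_{i,t}[\phi^2]$ is therefore at most $24\omega$, which proves (4).

**Step 3 (The guards preserve the signal).** Since $\phi$ is increasing and $1/B$-Lipschitz,
$$0\le B(m_t^*-m_{i,t})\le\Delta_{i,t}+\Delta_{i,t+1}.\tag{5}$$
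Call $t$ *clean* if $t$ and $t+1$ share an epoch and $\mathcal M_t=\mathcal M_{t+1}$. We claim that
$$B(m_t^*-m_{i,t})\ge\Delta_{i,t}/10\quad\text{if }t\text{ is clean and }B\ge\Delta+2\sigma.\tag{6}$$
Let $g(y)=\phi(\mu_t^*-y)-\phi(\mu_{i,t}-y)\ge0$. Let $Q$ be the reward law of a uniform arm of $\mathcal M_t$ in this epoch. Given $\mathcal F_{t-2}$ and the guards, the laws of both $X_t$ and $X_{t+1}$ are at least $Q/2$ as measures. Thus
$$m_t^*-m_{i,t}\ge\tfrac12\,\mathbb E_t\!\int\big(\chi_t+1-\chi_t\big)g\,dQ=\tfrac12\int g\,dQ .$$
By Markov's inequality, a reward $y$ lies within $2\sigma$ of its arm's mean with probability at least $1/2$. In that case $[\mu_{i,t}-y,\mu_t^*-y]\subseteq[-B,B]$, where $\phi'\ge0.4/B$. This proves (6).

**Step 4 (Good event and part (i)).** Set $W_t=0$ unless $a,b\in\mathcal A_t\cap\mathcal A_{t+1}$, which is an $\mathcal F_{t-2}$-measurable condition. Apply Lemma 3.2 with $\Lambda=\Lambda_k$ to every $J^\circ,a,b,l,k$. The total failure probability is at most
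$$T^3K^2\sum_{k\ge1}8e^{-\Lambda_k}\le1/T.$$
We work on the complementary event. If $a$ is optimal throughout $J$, then (2) and (5) give $\mathbb E_tW_t\le12s^p$ on $J^\circ$. The upper bound of Lemma 3.2 proves (i).

**Step 5 (Choosing the scale).** Let $n=|J|$. If $n<4K$, part (ii) follows from $\Delta_a(J)\le2\Delta\sqrt{Kn}$. Otherwise, $M:=K+\sqrt{KN_J}\le n$. Choose $k\ge1$ such that
$$B_0\le B<2B_0,\qquad B_0=2\sigma(n/M)^{1/p}+\Delta(n/M)^{1/3}.$$
Then $B\ge\Delta+2\sigma$, $ns^p\le M$ and $n(\Delta/B)^3\le M$. Also $2^k\le2T(2+\Delta/\sigma)$, so $\Lambda_k\le CL$. Next,
$$n^{1/3}M^{2/3}\le(nK^2)^{1/3}+(nKN_J)^{1/3}\le2\sqrt{Kn}+N_J.\tag{7}$$
The quantity $\sigma n^{1/p}M^\theta$ is at most the sum of the first two terms of $r(J)$. Together with (7), this gives $BM\le4r(J)$.

Put $V=N_J+M+n(\Delta/B)^2\in[K,3T]$. For $p>2$, we have $s\le\Delta/B$ by assumption. So for every $p$, (4) gives
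$$\sum_{t\in J^\circ}V_t\le4N_J+48n\omega\le96V.$$
Furthermore,
$$B\sqrt{KV}\le2BM+\Delta\sqrt{Kn}\le9r(J),$$
$$B\kappa V\le\Delta N_J+BM+Bn(\Delta/B)^3\le9r(J).$$
The second line uses that $B\kappa$ is either $0$ or $\sigma\le\Delta$. Finally, take $l=\lfloor\log_2\sqrt{V/K}\rfloor\le\log_2T$, so that $1/16\le\lambda\sqrt{KV}\le1/8$.

**Step 6 (Part (ii)).** The test does not fire for this $k$ and $\lambda$. Combining the lower bound of Lemma 3.2 with (2) and (3),
$$\sum_{t\in J^\circ}(m_{b,t}-m_{a,t})\le24ns^p+96(4\kappa+64K\lambda)V+\frac{8\Lambda_k}\lambda\le\frac{CL\,r(J)}B .$$
Applying (5) to arm $b$, we obtain
$$B\sum_{t\in J^\circ}(m_t^*-m_{a,t})\le2\Delta_b(J)+CL\,r(J).$$

A round that is not a flash shares an epoch with a neighbor, and $\mathcal M_t$ changes at most $K-1$ times on $J$. Hence all but $N_J+2K+4$ rounds of $J$ belong to a pair $\{t,t+1\}$ with $t\in J^\circ$ clean. The two rounds of such a pair have equal gaps. By (5) and (6),
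$$\Delta_a(J)\le20B\sum_{t\in J^\circ}(m_t^*-m_{a,t})+\Delta(N_J+2K+4)\le40\Delta_b(J)+CL\,r(J).\qquad∎$$

### B.4 Proof of Theorem 4.4

Algorithm 1 satisfies (1), and $\mathcal M_t$ is non-increasing within each episode. We bound $\sum_t\sum_ix_{i,t}\Delta_{i,t}$, whose mean is the regret. We work on the event of Proposition 4.2 and fix a partition into at most $S$ phases.

**Step 1 (Surviving arms).** Let $J=[u,w]$ lie in one episode. Suppose that $a,b$ are active throughout $J$ and that $a\in\mathcal C_w(u)$. Then
$$\Delta_a(J)\le40\Delta_b(J)+C_1L\,r(J)\tag{8}$$
for an absolute constant $C_1\ge1$, which we now fix. This is trivial if $a=b$ or $|J|\le4$. Otherwise, apply Proposition 4.2(ii) to $[u,w-4]$ and add $4\Delta\le4r(J)$, using that $r$ is monotone under inclusion.

**Step 2 (Summing resolutions).** Let $\mathcal J$ be a family of subintervals of an interval $\mathcal E$. Suppose that $\sum_{J\in\mathcal J}\sqrt{|J|/|\mathcal E|}\le A$ and that each round belongs to at most $A$ members. Then
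$$\sum_{J\in\mathcal J}r(J)\le A\,r(\mathcal E).\tag{9}$$
To see this, put $y_J=\sqrt{|J|/|\mathcal E|}$ and $g_J=N_J/N_{\mathcal E}$, with $0/0=0$. Both lie in $[0,1]$, and each sums to at most $A$. The four terms of $r(J)$ equal those of $r(\mathcal E)$ multiplied by
$$y_J^{2/p}g_J^{\theta/2},\qquad y_J^{2(1-\beta)},\qquad y_J,\qquad g_J .$$
The second factor is at most $y_J$. Since $p\le3$, we have $2/p\ge1-\theta/2$. By the weighted AM–GM inequality, the first factor is then at most $(1-\theta/2)y_J+(\theta/2)g_J$. This proves (9).

**Step 3 (Good event for the schedule).** Call a dyadic interval $D$ *$a$-bad* if it lies in one phase and $\Delta_a(D)>C_1L\,r(D)$. This property is deterministic, and singletons never have it.

Fix an interval $\mathcal E=[\tau,\tau']$ and let $L'=\log(2KT^3)$. For dyadic $D\subseteq\mathcal E$, write $y_D=\sqrt{|D|/|\mathcal E|}$, and call $D$ *selected* if $U_D\le\eta_\tau(D)$. Consider two statements.

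**(a)** The sum $Y$ of $y_D$ over the selected intervals is at most $4(\log_2T+1)+L'$.

**(b)** For each arm $a$, if no $a$-bad $D\subseteq\mathcal E$ is selected, then the sum of $y_D$ over the $a$-bad $D\subseteq\mathcal E$ is at most $L'$.

The $j$-th dyadic interval of a given length in $\mathcal E$ is selected with probability at most $j^{-1/2}$. Each length therefore contributes at most $2$ to $\mathbb EY$. The summands are independent and lie in $[0,1]$, so $\mathbb Ee^Y\le e^{2\mathbb EY}$. Thus (a) fails with probability at most $e^{-L'}$.

Since $\eta_\tau(D)\ge y_D$, statement (b) fails for a given arm with probability at most $e^{-L'}$. By a union bound, both statements hold for all intervals $\mathcal E$ with probability at least $1-1/T$. We assume this from now on. In particular, they hold for the random episodes.

**Step 4 (The last surviving arm).** Let $\mathcal E=[\tau,\tau']$ be an episode, and pick $z\in\mathcal M_{\tau'}$. This arm is active throughout $\mathcal E$.

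No $z$-bad $D\subseteq\mathcal E$ is a replay. Suppose one were, and let $b$ be optimal throughout its phase. Proposition 4.2(i) gives $b\in\mathcal C_t(\min D)\subseteq\mathcal A_t$ for all $t\in D$. Also $z\in\mathcal C_{\max D}(\min D)$. Then (8) gives $\Delta_z(D)\le C_1L\,r(D)$, a contradiction.

Each round lies in at most $\log_2T+1$ dyadic intervals. Hence (b) and (9) give
$$\sum_{z\text{-bad }D\subseteq\mathcal E}r(D)\le CL\,r(\mathcal E).$$

For each phase $P$, split $P\cap\mathcal E$ into maximal dyadic intervals. There are at most two of each length, so by (9) their resolutions sum to at most $7r(P\cap\mathcal E)$. Now halve $z$-bad pieces until none remains. Each final piece $D$ satisfies $\Delta_z(D)\le C_1L\,r(D)$, and it is either an original piece or half of a $z$-bad interval. Therefore
$$\Delta_z(\mathcal E)\le CL^2\,\bar r(\mathcal E),\qquad\bar r(\mathcal E):=r(\mathcal E)+\sum_Pr(P\cap\mathcal E).\tag{10}$$

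**Step 5 (Regret in one episode).** Let $\mathcal J$ consist of $\mathcal E$ and the sets $D\cap\mathcal E$, for all replays $D$ starting in $\mathcal E$. Each round belongs to at most $\log_2T+2$ members. At most $\log_2T+1$ replays extend beyond $\tau'$. Hence (a) and (9) give $\sum_{J\in\mathcal J}r(J)\le CL\,r(\mathcal E)$.

Fix $J\in\mathcal J$ with first round $u$. For $t\in J$, we have $z\in\mathcal C_t(u)\subseteq\mathcal A_t$. For each arm $a$, the set $J_a=\{t\in J:a\in\mathcal C_t(u)\}$ is an initial segment of $J$. By (8),
$$\Delta_a(J_a)\le40\Delta_z(J)+C_1L\,r(J).$$
Order the arms by decreasing $|J_a|$. For the $j$-th arm, $|\mathcal C_t(u)|\ge j$ on $J_a$. Thus
$$\sum_{t\in J}\frac1{|\mathcal C_t(u)|}\sum_{a\in\mathcal C_t(u)}\Delta_{a,t}\le(1+\log K)\big(40\Delta_z(J)+C_1L\,r(J)\big).$$
Each of $\mathcal M_t$ and $\mathcal A_t$ equals $\mathcal C_t(\min J)$ for some $J\in\mathcal J$ containing $t$, and gaps are nonnegative. Summing over $\mathcal J$ and using (10),
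$$\sum_{t\in\mathcal E}\sum_ix_{i,t}\Delta_{i,t}\le CL^3\log(K)\,\bar r(\mathcal E).$$

**Step 6 (Summing over episodes).** A restart occurs only after every arm has been beaten within the current episode. By Proposition 4.2(i), that episode cannot lie inside one phase. So there are at most $S$ episodes, and at most $2S$ nonempty sets $P\cap\mathcal E$.

For any $j\le2S$ disjoint intervals, Hölder's inequality gives
$$\sum_Jr(J)\le\sigma T^{1/p}(KjN)^{\theta/2}+\sigma T^{1-\beta}(Kj)^\beta+\Delta\sqrt{KjT}+\Delta N\le C\Phi .$$
For the second term, we used $\beta=\theta$ when $p\le2$, and $\sigma\le\Delta$ when $p>2$. Hence $\sum_{\mathcal E}\bar r(\mathcal E)\le C\Phi$.

The two good events fail with total probability at most $2/T$. This adds at most $2\Delta\le2\Phi$ to the expected regret. ∎

### B.5 Proofs of the Corollaries

**Corollary 4.5.** The first claim is Theorem 4.4 with $N=0$. For the second, take $S=N=\Upsilon+1\le T$. Then $\sqrt{KSN}\le KS$ and $N\le\sqrt{KST}$. ∎

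**Corollary 4.6.** For $\epsilon=2$, the calculation in (7) gives
$$T^{1/3}\big(KS+\sqrt{KSN}\big)^{2/3}\le2\sqrt{KST}+N,$$
so Theorem 4.4 yields the upper bound in (i). Steps 2 and 3 of the proof of Theorem 2.3 give the lower bound, using noise bounded by $1$.

For the parameters in (ii), term (A) has order $T^{1/p+\theta/4}=T^{(4+\epsilon)/(4+4\epsilon)}$, while (B) and (C) have order $\sqrt T$. The first exponent exceeds $1/2$ exactly when $\epsilon<2$. Theorems 2.3 and 4.4 conclude the proof. ∎
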